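\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Asub}{\mathcal{A}_0}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\dob}{\operatorname{dob}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\qn}[1]{\lVert #1\rVert_{L^q}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
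\newtheorem{example}{Example}[section]

\title{Sharp Sample Complexity Analysis of Dueling Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling Q-learning updates the value and advantage components of a Q-function with separate gains $\alpha$ and $\beta$. Under a joint spectral radius condition, Lee proved that its expected error reaches a neighborhood of radius $O(\sqrt\alpha)$, for a fixed gain ratio and with unspecified stability constants. Under the same condition, we prove a maximum-norm moment bound that separates the two gains: the radius scales as $\sqrt{\alpha/(1-\gamma)}+\sqrt\beta/(1-\gamma)$, and both terms are unavoidable. For uniform sampling, the condition holds at every gain ratio whenever the cumulative influence of one action on later states is below one. On this class we determine the sample complexity at every ratio, up to logarithmic factors. It is minimax optimal when $(1-\gamma)\alpha/\beta$ lies between $1/|\Aset|$ and $1$, and it deteriorates linearly outside this window. In particular, the last iterate attains the horizon dependence $(1-\gamma)^{-3}$ on a class where Q-learning requires $(1-\gamma)^{-4}$. The influence threshold one is sharp. A single change of gains also removes a factor $1/(1-\gamma)$ on all rapidly mixing problems, without a stability assumption.
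\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} changes one entry of its table after each observed transition of a Markov decision process (MDP). The dueling architecture~\cite{wang} lets the same transition inform all $m$ actions at the visited state through a shared value component. Daley et al.~\cite{daley} derived its tabular form and found it much faster than Q-learning in experiments. This paper asks whether the sharing provably saves samples, and how many.

Our starting point is the analysis of Lee~\cite{lee}, who writes the recursion with value gain $\alpha$ and advantage gain $\beta$ as a switching linear system (SLS). His main result~\cite[Theorem~6.1]{lee} assumes that the joint spectral radius (JSR) of this system is below one and that $\alpha/\beta$ is fixed. It bounds the expected Euclidean error by a transient plus $O(\sqrt\alpha)$. The constants come from an abstract Lyapunov norm, so their dependence on the discount factor $\gamma$, the number $n$ of state-action pairs and the gain ratio is unknown. The explicit stability condition in~\cite[Lemma~5.9]{lee} confines $m\alpha/\beta$ to within $1-\gamma$ of one, which is the ratio of ordinary Q-learning. These results therefore do not separate the two algorithms statistically.

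We first strengthen that theorem under its own hypothesis. For small gains and $q\ge\max\{2,\log n\}$, \Cref{thm:main} gives
\[
\bigl(\E\norm{Q_k-Q^\star}_\infty^q\bigr)^{1/q}
\lesssim \text{transient}+\sigma\sqrt{\frac{q\alpha}{1-\gamma}}+K\sigma\frac{\sqrt{q\beta}}{1-\gamma}.
\]
Here $\sigma$ is an explicit noise level, $K$ is a stability constant, and the hidden factor is absolute. The gains enter differently because the maximum over actions commutes with a common shift. Value noise is therefore averaged, and only advantage noise is turned into a bias.

We then bound $K$. Under uniform sampling, let $\kappa$ be the total discounted $\ell_1$ effect of one action on the laws of all later states. If $\kappa<1$, the JSR condition holds for all gains in $(0,1]$ and $K\le16/(1-\kappa)$. On the MDPs with $\kappa$ bounded away from one and $\sigma^2\lesssim h$, \Cref{thm:complexity} shows that accuracy $\varepsilon$ costs
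\[
\widetilde\Theta\left(\frac{nh}{(1-\gamma)^2\varepsilon^2}\max\Bigl\{1,\lambda,\frac1{m\lambda}\Bigr\}\right)
\quad\text{samples},\qquad \lambda:=\frac{(1-\gamma)\alpha}{\beta},
\]
where $1\le h\le1/(1-\gamma)$. The first factor is the minimax rate of the class. For Q-learning the second factor equals $1/(1-\gamma)$. The usual dueling choice $\alpha=\beta$ improves on Q-learning by the factor $\min\{m,1/(1-\gamma)\}$, up to logarithms, and every $\lambda\in[1/m,1]$ is optimal.

The restriction on $\kappa$ is necessary. Once all MDPs with $\kappa\le1$ are admitted, every constant pair of gains loses the factor $1/(1-\gamma)$ at high accuracy. For rapidly mixing MDPs, \Cref{prop:switch} avoids this obstruction by changing the gains once. As in~\cite{lee}, the samples are independent and identically distributed (i.i.d.); we do not treat Markovian sampling.

\section{Related Work}
Besides~\cite{daley,lee}, tabular value sharing has been analyzed through VA-learning~\cite{tang} and V-SHARE~\cite{saha}. The latter is the closest subsequent work. It adds importance weights to the advantage update, which helps with rarely sampled actions, and it has mean-square guarantees under Markovian sampling. With a uniform behavior policy and constant parameters, V-SHARE is the recursion studied here, and its contraction condition forces $1<m\alpha/\beta<1/\gamma$. Its two-time-scale version makes the value update the slower one. The savings proved below occur when $m\alpha/\beta$ is large.

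The minimax rate over all discounted MDPs is $\widetilde\Theta(n(1-\gamma)^{-3}\varepsilon^{-2})$~\cite{azar}, and variance-reduced Q-learning attains it~\cite{wainwright}. Li et al.~\cite{li} showed that ordinary Q-learning has horizon exponent four because of overestimation. We borrow their device of identical actions for our lower bound. Relative Q-learning~\cite{devraj} is an earlier way of treating a constant component of the Q-function separately.

General contractive stochastic approximation has known mean-square~\cite{chen} and higher-moment bounds~\cite{zhang}, and tied actions are known to cause a square-root bias~\cite{zhang,zhangxie}. Those results have one step-size and depend on a contraction norm. For linear two-time-scale schemes, the asymptotic separation of the two noise levels goes back to~\cite{konda}.

Our proofs use the stochastic-policy linearization and the idea of a reference filter from~\cite{leeswitch,lee}; the triangular filter below is a different one. The variance estimate adapts the total-variance argument of~\cite{azar} and its span-based form in~\cite{zurek}. The one-step effect of an action on the transition law was used in~\cite{jiang} to study shallow planning.

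\section{Preliminaries}
\subsection{Notation}
The state and action sets $\Sset,\Aset$ are finite, with $m:=|\Aset|\ge2$ and $n:=m|\Sset|$. We write $\norm{\cdot}$ for the maximum norm of a column vector and for the maximum absolute row sum of a matrix or row vector. Absolute values and inequalities are entrywise. The relations $\lesssim$ and $\gtrsim$ hide absolute constants only. Set $\spn(x):=\max_i x_i-\min_i x_i$. For a matrix $B$ with constant row sums, set $\dob(B):=\sup\{\spn(Bx):\spn(x)\le1\}$.

Throughout, $q\ge\max\{2,\log n\}$ and $\qn X:=(\E\norm X^q)^{1/q}$. A random vector with at most $n$ entries then satisfies
\begin{equation}\label{eq:max}
\qn X\le n^{1/q}\max_i\qn{X_i}\le \mathrm e\max_i\qn{X_i}.
\end{equation}

\subsection{Switched linear systems and martingale inequalities}
The JSR of a finite matrix family $\mathcal H$ is $\rho(\mathcal H):=\lim_k\max_{B_i\in\mathcal H}\norm{B_k\cdots B_1}^{1/k}$. For every $\omega>\rho(\mathcal H)$, products of $k$ matrices from the convex hull of $\mathcal H$ have norm $O(\omega^k)$, uniformly in the factors.

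We use two classical inequalities for a finite sum $Y=\sum_t\xi_t$ of real martingale differences, with $\E[\xi_t\mid\Fil_t]=0$:
\begin{align}
\qn Y&\lesssim\sqrt q\,\Bigl\lVert\sum_t\E[\xi_t^2\mid\Fil_t]\Bigr\rVert_{L^{q/2}}^{1/2}
+q\Bigl(\sum_t\E|\xi_t|^q\Bigr)^{1/q},\label{eq:pinelis}\\
u\,\Prob\Bigl(\sum_t\xi_t^2\ge u^2\Bigr)&\le3\,\E|Y|,\qquad u>0.\label{eq:burkholder}
\end{align}
They follow from~\cite[Theorem~4.1]{pinelis} and~\cite[Theorem~3.1]{burkholder}, respectively.

\subsection{Discounted Markov decision processes}
The MDP has transition matrix $P\in\R^{n\times|\Sset|}$, discount factor $\gamma\in(0,1)$, and rewards scaled so that $|r(s,a,s')|\le1$, with mean vector $R$. Put $V_Q(s):=\max_aQ(s,a)$ and $F(Q):=R+\gamma PV_Q$, and let $Q^\star$ be the fixed point of $F$. For a stochastic policy $\mu$, define $(\Gamma^\mu x)(s):=\sum_a\mu(a\mid s)x(s,a)$. By~\cite[Lemma~3.4]{lee}, there is a policy $\mu$, depending measurably on $(Q,\bar Q)$, with
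\begin{equation}\label{eq:selector}
V_Q-V_{\bar Q}=\Gamma^\mu(Q-\bar Q).
\end{equation}

The sampling distribution is $d(s,a)=p(s)b(a\mid s)>0$. Let $D:=\diag(d)$, $D_p:=\diag(p)$, $P_b:=\Gamma^bP$ and $\chi:=d_{\max}/d_{\min}$. The noise level is defined by
\[
\sigma^2:=1+H+\nu H^2,\qquad H:=\spn(V_{Q^\star})\le\frac2{1-\gamma},
\]
where
\[
\nu:=\max_{s,a}\max\Bigl\{\sum_{s'}|P(s'\mid s,a)-P_b(s,s')|,\ |m\,b(a\mid s)-1|\Bigr\}\le2\chi.
\]

\section{Deterministic dueling Q-learning}
\subsection{Common/differential decomposition}
Let $(Jv)(s,a):=v(s)$, $\Pi:=JJ^\top/m$ and $\Pi_\perp:=I-\Pi$, and let $\Asub$ be the range of $\Pi_\perp$. Fix $\alpha,\beta\in(0,1]$. The deterministic recursion of~\cite{lee} is
\begin{equation}\label{eq:det}
\bar Q_{k+1}=\bar Q_k+C^{VA}D\bigl(F(\bar Q_k)-\bar Q_k\bigr),\qquad C^{VA}:=m\alpha\Pi+\beta\Pi_\perp.
\end{equation}
Its modes are $A_\mu:=I-C^{VA}D(I-\gamma P\Gamma^\mu)$. The modes of deterministic policies form the family $\Aset^{VA}(\alpha,\beta)$, whose convex hull contains every $A_\mu$. By~\eqref{eq:selector}, the errors considered below obey
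\begin{equation}\label{eq:sls}
x_{k+1}=A_{\mu_k}x_k+C^{VA}w_k
\end{equation}
for suitable policies $\mu_k$ and inputs $w_k$.

Let $\bar D\in\R^{n\times n}$ be diagonal with entries $p(s)/m\in[d_{\min},d_{\max}]$, and set $\Lambda:=\bar D^{-1}D$. Define
\begin{gather*}
M:=I-\alpha D_p(I-\gamma P_b),\qquad N:=I-\beta\bar D,\qquad \Delta:=\Pi_\perp\Lambda(\gamma P-J),\\
S_\mu:=\gamma P_b\Gamma^\mu-\Gamma^b,\qquad U_\mu:=\Pi_\perp\bigl[I+\Lambda(\gamma P\Gamma^\mu-I)\bigr].
\end{gather*}
The matrices $M$ and $N$ are nonnegative and have norm at most $1-\theta_0$, where
\[
\theta_0:=\min\{\alpha p_{\min}(1-\gamma),\ \beta d_{\min}\}.
\]
The next lemma rewrites the block system of~\cite{lee} in these terms.

\begin{lemma}\label{lem:block}
Write $x_k=Jv_k+z_k$ with $z_k\in\Asub$. Then~\eqref{eq:sls} is equivalent to
\begin{align}
v_{k+1}&=Mv_k+\alpha D_pS_{\mu_k}z_k+\alpha J^\top w_k,\label{eq:v}\\
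z_{k+1}&=Nz_k+\beta\bar D(\Delta v_k+U_{\mu_k}z_k)+\beta\Pi_\perp w_k.\label{eq:z}
\end{align}
Moreover, $\norm{S_\mu}\le2$, $\norm\Delta\le6\nu$ and $\norm{U_\mu}\le6\nu$.
\end{lemma}
\begin{proof}
Apply $J^\top/m$ and $\Pi_\perp$ to~\eqref{eq:sls}, using $\Gamma^\mu J=I$, $J^\top D=D_p\Gamma^b$ and $\Pi_\perp D=\bar D\Pi_\perp\Lambda$. The bound on $S_\mu$ is immediate. The other two follow from $\norm{\Pi_\perp}\le2$ and
\begin{align*}
\Delta&=\gamma\Pi_\perp(P-JP_b)+\Pi_\perp(\Lambda-I)(\gamma P-J),\\
U_\mu&=\gamma\Pi_\perp(P-JP_b)\Gamma^\mu+\Pi_\perp(\Lambda-I)(\gamma P\Gamma^\mu-I).\qedhere
\end{align*}
\end{proof}

\begin{definition}\label{def:constants}
Let $T:=I-D_p(I-\gamma P_b)/p_{\max}$, so that $\norm T<1$. The \emph{action influence} is
\[
\kappa:=\sum_{j\ge0}\norm{\Delta T^j}.
\]
Let $g_t$ be the supremum of $\norm{\Pi_\perp A_{\mu_{t-1}}\cdots A_{\mu_0}z}$ over all policies and all $z\in\Asub$ with $\norm z\le1$. For a rate $\theta\in(0,\theta_0/2]$, set $\omega:=1-\theta$ and
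\[
G:=\beta d_{\max}\sum_{t\ge0}\omega^{-t-1}g_t,\qquad L:=\chi+\kappa,\qquad K:=(1+G)L^2.
\]
\end{definition}

The influence does not depend on the gains. For uniform $d$, we have $T=\gamma P_b$ and $\Delta=\gamma(P-JP_b)$, so
\begin{equation}\label{eq:influence}
\kappa=\sum_{j\ge0}\gamma^{j+1}\norm{(P-JP_b)P_b^j}\le\nu\sum_{j\ge0}\gamma^{j+1}\dob(P_b^j)\le\frac{\nu}{1-\gamma}.
\end{equation}
The $j$th term measures how much the law of the state $j+1$ steps ahead changes when the first action is prescribed instead of being drawn uniformly.

\subsection{A triangular reference system}
Deleting the switching blocks from~\eqref{eq:v}--\eqref{eq:z} leaves the time-invariant system
\begin{equation}\label{eq:ref}
v^\circ_{k+1}=Mv^\circ_k+\alpha J^\top w_k,\qquad
z^\circ_{k+1}=Nz^\circ_k+\beta\bar D\Delta v^\circ_k+\beta\Pi_\perp w_k,
\end{equation}
started at $(v_0,z_0)$. The deleted blocks act only on the advantage component, so the size of $z^\circ$ controls their whole effect.

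To measure that size, we use the state weight $f\ge\one$ of \Cref{lem:variance} in the Appendix and set $Z_t:=\max_{s,a}|z^\circ_t(s,a)|/f(s)$. A nonnegative deterministic sequence $(\phi_k)$ is called an \emph{envelope} if $\phi_t\le\omega^{t-k}\phi_k$ whenever $t\le k$.

\begin{lemma}\label{lem:reduction}
Let $G<\infty$, and allow the policies and inputs in~\eqref{eq:sls} to be random and arbitrarily dependent. If $(\phi_t)$ is an envelope and $\qn{Z_t}\le\phi_t$ for all $t\le k$, then
\[
\qn{z_k-z_k^\circ}\lesssim GL\phi_k,\qquad
\qn{x_k-Jv_k^\circ}\lesssim\frac{(1+G)L}{1-\gamma}\phi_k.
\]
\end{lemma}
\begin{proof}
Define $y_0=0$ and $y_{t+1}=My_t+\alpha D_pS_{\mu_t}z_t^\circ$. With $\tilde f:=f+\gamma P_bf$, we have $|S_{\mu_t}z^\circ_t|\le Z_t\tilde f$. Hence, for $B\in\{I,\Delta\}$,
\[
|By_t|\le\sum_{j<t}Z_{t-1-j}\,|BM^j|\,\alpha D_p\tilde f.
\]
Apply Minkowski's inequality in each coordinate, then~\eqref{eq:weighted} and~\eqref{eq:max}. For $t\le k$ this gives
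\[
\qn{y_t}\lesssim\frac{\phi_t}{1-\gamma},\qquad\qn{\Delta y_t}\lesssim L\phi_t.
\]
Also $\norm{U_{\mu_t}z_t^\circ}\le6\nu\norm fZ_t\lesssim\chi Z_t$, because $\nu\norm f\le5\nu+1$. Thus $u_t:=\Delta y_t+U_{\mu_t}z_t^\circ$ lies in $\Asub$ and satisfies $\qn{u_t}\lesssim L\phi_t$.

Put $v':=v-v^\circ-y$, $z':=z-z^\circ$ and $x':=Jv'+z'$. Subtracting the recursions gives
\[
v'_{t+1}=Mv'_t+\alpha D_pS_{\mu_t}z'_t,\qquad x'_{t+1}=A_{\mu_t}x'_t+\beta\bar Du_t,\qquad x'_0=0.
\]
Since $\bar Du_t\in\Asub$, we have $\norm{z'_t}\le\beta d_{\max}\sum_{j<t}g_j\norm{u_{t-1-j}}$ on every sample path. Therefore $\qn{z'_t}\lesssim GL\phi_t$. The argument used for $y$, now with $|S_{\mu_t}z'_t|\le2\norm{z'_t}\tilde f$, gives $\qn{v'_k}\lesssim GL\phi_k/(1-\gamma)$. Finally,
\[
x_k-Jv_k^\circ=J(y_k+v'_k)+z_k^\circ+z'_k,\qquad\norm{z_k^\circ}\le\norm fZ_k\le\frac{7Z_k}{1-\gamma}.\qedhere
\]
\end{proof}

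Finiteness of $G$ is therefore equivalent to the JSR condition.

\begin{lemma}\label{lem:products}
If $G<\infty$, every product of modes satisfies
\[
\norm{A_{\mu_{k-1}}\cdots A_{\mu_0}}\lesssim\frac{K\omega^k}{1-\gamma}.
\]
Consequently, $\rho(\Aset^{VA}(\alpha,\beta))<1$ if and only if $G<\infty$ for some $\theta\in(0,\theta_0/2]$.
\end{lemma}
\begin{proof}
Take $w=0$. Then $\norm{v^\circ_t}\le\omega^t\norm{x_0}$. With $\beta_s:=\beta p(s)/m\ge2\theta$,
\begin{equation}\label{eq:geometric}
\sum_{j\ge0}\omega^{-j-1}\beta_s(1-\beta_s)^j=\frac{\beta_s}{\beta_s-\theta}\le2.
\end{equation}
Since $\norm\Delta\le\kappa$, it follows that $Z_t\le\norm{z^\circ_t}\le(2+2\kappa)\omega^t\norm{x_0}$. \Cref{lem:reduction} now gives the product bound. Conversely, $G$ is finite whenever $\omega$ exceeds the JSR.
\end{proof}

\subsection{Stability at every gain ratio}
A small-gain argument bounds $K$ independently of $\alpha$ and $\beta$.

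\begin{proposition}\label{prop:gain}
Set $\bar\kappa:=\kappa$ if $d$ is uniform, and $\bar\kappa:=\chi(2\kappa+6\nu)$ otherwise. Suppose $\bar\kappa<1$. For all $\alpha,\beta\in(0,1]$, the choice $\theta=(1-\bar\kappa)\theta_0/4$ gives
\[
G\le\frac{3\chi}{1-\bar\kappa},\qquad K\le\frac{16\chi^3}{1-\bar\kappa},\qquad\rho(\Aset^{VA}(\alpha,\beta))\le1-\theta.
\]
\end{proposition}
\begin{proof}
Take $w=0$, $v_0=0$ and $\norm{z_0}\le1$. Unrolling~\eqref{eq:v} gives
\[
\norm{\Delta v_t+U_{\mu_t}z_t}\le c_*g_t+\sum_{j<t}c_jg_{t-1-j},
\]
with $c_*=6\nu$ and $c_j=2\alpha p_{\max}\norm{\Delta M^j}$. For uniform $d$, we have $U_\mu=\Delta\Gamma^\mu$, and $S_\mu=T\Gamma^\mu$ on $\Asub$. Since $T$ commutes with $M$, we then take $c_*=\norm\Delta$ and $c_j=\alpha p_{\max}\norm{\Delta TM^j}$ instead. Put $\iota:=\theta/\theta_0$. In both cases \Cref{lem:sums} gives
\[
c_*+\sum_j\omega^{-j-1}c_j\le\frac{\bar\kappa}{\chi(1-\iota)},\qquad
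\beta d_{\max}\sum_j\omega^{-j-1}(1-\beta d_{\min})^j\le\frac\chi{1-\iota}.
\]
By~\eqref{eq:z},
\[
g_k\le(1-\beta d_{\min})^k+\beta d_{\max}\sum_{t<k}(1-\beta d_{\min})^{k-1-t}\Bigl(c_*g_t+\sum_{j<t}c_jg_{t-1-j}\Bigr).
\]
Multiply by $\beta d_{\max}\omega^{-k-1}$ and sum. Every partial sum $G'$ of $G$ satisfies
\[
G'\le\frac{\chi}{1-\iota}+\frac{\bar\kappa}{(1-\iota)^2}G'.
\]
Since $\iota\le1/4$ and $(1-\iota)^2\ge(1+\bar\kappa)/2$, we obtain $G'\le3\chi/(1-\bar\kappa)$. The other claims follow from $L\le2\chi$ and \Cref{lem:products}.
\end{proof}

\begin{example}
In the two-state experiment of~\cite[Section~6.2.2]{lee}, sampling is uniform, one action keeps the state with probability $0.95$, and the other changes it with that probability. Every entry of $P_b$ is $1/2$, so $\kappa=0.9\gamma$. \Cref{prop:gain} applies at every discount factor and covers the gains $\alpha=\beta=0.2$ simulated there, which lie outside the band of~\cite[Lemma~5.9]{lee}. If actions affect only rewards and $d$ is uniform, then $\kappa=0$.
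\end{example}

\section{Stochastic dueling Q-learning}
At time $k$, draw $(s_k,a_k)\sim d$ and $s'_k\sim P(\cdot\mid s_k,a_k)$, independently of the history $\Fil_k$. The initial table $Q_0$ is deterministic. With
\[
\delta_k:=r(s_k,a_k,s'_k)+\gamma V_{Q_k}(s'_k)-Q_k(s_k,a_k),
\]
the algorithm of~\cite{lee} changes only the entries at $s_k$:
\begin{equation}\label{eq:alg}
Q_{k+1}(s_k,a)=Q_k(s_k,a)+\Bigl[\alpha+\beta\Bigl(\one\{a=a_k\}-\frac1m\Bigr)\Bigr]\delta_k,\qquad a\in\Aset.
\end{equation}
This is~\eqref{eq:det} with the extra term $C^{VA}w_k$, where $w_k:=e_{(s_k,a_k)}\delta_k-D(F(Q_k)-Q_k)$ satisfies $\E[w_k\mid\Fil_k]=0$. The case $\alpha=\beta/m$ is Q-learning with step-size $\beta$.

\subsection{Finite-time error bound analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose $\rho(\Aset^{VA}(\alpha,\beta))<1$, and choose $\theta\in(0,\theta_0/2]$ with $G<\infty$. If
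\[
\eta_q:=\sqrt{\frac{q\alpha}{1-\gamma}}+\frac{K\sqrt{q\beta}}{1-\gamma}\le c_0,
\]
then, for every $Q_0$ and every $k\ge0$, the iterates~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\qn{Q_k-Q^\star}\lesssim\frac K{1-\gamma}(1-\theta)^k\norm{Q_0-Q^\star}+\sigma\eta_q.
\end{equation}
More precisely, let $\bar Q_k$ follow~\eqref{eq:det} from $Q_0$, and put $\psi_k:=\sigma+\max_{t\le k}\omega^{k-t}\norm{\bar Q_t-Q^\star}$. Then
\begin{equation}\label{eq:track}
\qn{Q_k-\bar Q_k}\lesssim\eta_q\psi_k,\qquad
\qn{\Pi_\perp(Q_k-\bar Q_k)}\lesssim K\Bigl(1+\frac H\sigma\Bigr)\sqrt{q\beta}\,\psi_k.
\end{equation}
\end{theorem}
\begin{proof}
The difference $x_k:=Q_k-\bar Q_k$ obeys~\eqref{eq:sls} with $x_0=0$, and $(\psi_k)$ is an envelope. Fix $k$ and assume inductively that $\qn{x_t}\le\psi_t$ for $t<k$. The case $k=0$ is trivial.

We first check the hypothesis of \Cref{lem:filter}. Let $\delta_t^\star$ be $\delta_t$ with $Q^\star$ in place of $Q_t$. It has conditional mean zero given $(s_t,a_t)$, so $|\delta_t^\star|\le2+H$. Both $2+H\le2\sigma^2$ and $2+H\le4/(1-\gamma)$ hold. Hence $|\delta_t^\star|\le B\sigma$ for $B:=3/\sqrt{1-\gamma}$. Also $|\delta_t-\delta_t^\star|\le2\norm{Q_t-Q^\star}$. Together with \Cref{lem:variance}, this gives~\eqref{eq:moment} with
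\[
X_t:=4\bigl(\sigma+\norm{Q_t-Q^\star}\bigr),\qquad\qn{X_t}\le8\psi_t\quad(t<k).
\]

Each coordinate of~\eqref{eq:ref} at a time $t\le k$ has the form $\sum_{j<t}\ell_jw_{t-1-j}$ with deterministic rows $\ell_j$. We bound their peak $\mathsf p$ and mass $\mathsf g$, defined in \Cref{lem:filter}. For $v^\circ_t(s)$ the rows are $\ell_j=\alpha e_s^\top M^jJ^\top$. Thus $\mathsf p\le2\alpha$, and~\eqref{eq:weighted} gives $\mathsf g\le28/(1-\gamma)$. Since $q\alpha\le1$,
\begin{equation}\label{eq:vnoise}
\qn{v_t^\circ}\lesssim\sqrt{\frac{q\alpha}{1-\gamma}}\,\psi_t.
\end{equation}
For $z^\circ_t(s,a)$ the rows are
\[
\ell_j=\beta(1-\beta_s)^je_{(s,a)}^\top\Pi_\perp+\alpha\sum_{i<j}\beta_s(1-\beta_s)^{j-1-i}e_{(s,a)}^\top\Delta M^iJ^\top.
\]
The first term has peak at most $2\beta$. By~\eqref{eq:geometric}, its mass is at most
\[
\frac{2\beta}{\beta_s}\Bigl(d(s,a)+\frac{p(s)}m\Bigr)f(s)\le2(\chi+1)f(s).
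\]
The second term carries the value noise into the advantage. By \Cref{lem:sums}, its peak is at most
\[
2\alpha\beta_s\sum_i\omega^{-i-1}\norm{\Delta M^i}\le\frac{4\beta_s\kappa}{p_{\max}}\le2\kappa\beta,
\]
which no longer contains $\alpha$. By~\eqref{eq:geometric} and~\eqref{eq:weighted}, its mass is at most $2(20\kappa+24)$. Altogether $\mathsf p\lesssim L\beta$ and $\mathsf g\lesssim Lf(s)$. Since $q\beta\le(1-\gamma)^2$ and $f\ge\one$, \Cref{lem:filter} and~\eqref{eq:max} give
\begin{equation}\label{eq:znoise}
\qn{z^\circ_t(s,a)}\lesssim L\sqrt{q\beta f(s)}\,\psi_t,\qquad\qn{Z_t}\lesssim L\sqrt{q\beta}\,\psi_t\qquad(t\le k).
\end{equation}

\Cref{lem:reduction} and~\eqref{eq:vnoise} now yield $\qn{x_k}\le C\eta_q\psi_k$ with an absolute constant $C\ge1$. Taking $c_0:=1/C$ closes the induction and proves the first bound in~\eqref{eq:track}. The second follows from \Cref{lem:reduction}, \eqref{eq:znoise} and $\norm f^{1/2}\lesssim1+H/\sigma$. Finally, \Cref{lem:products} gives
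\[
\norm{\bar Q_k-Q^\star}\le\psi_k-\sigma\lesssim\frac{K\omega^k}{1-\gamma}\norm{Q_0-Q^\star},
\]
and~\eqref{eq:main} follows.
\end{proof}

By Markov's inequality, the error is at most $\mathrm e$ times its $L^q$ norm with probability at least $1-\mathrm e^{-q}$.

\begin{remark}
In~\cite[Theorem~6.1]{lee}, the JSR condition is imposed at reference gains, which are then scaled down together. Products of $t$ modes are $O((1-c\alpha)^t)$ uniformly in $\alpha$, for some $c>0$~\cite[Lemma~D.2]{lee}. With $\theta=\min\{c\alpha,\theta_0\}/2$, the rate is proportional to $\alpha$ and $K$ stays bounded. Thus~\eqref{eq:main} recovers exponential decay to an $O(\sqrt\alpha)$ neighborhood, whose radius is now independent of $Q_0$. Under \Cref{prop:gain}, all constants are uniform in the gain ratio. In that case~\eqref{eq:track} shows that the limiting advantage error is $O(\sqrt\beta)$ even when $\alpha$ is held fixed at a small value.
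\end{remark}

\subsection{A matching lower bound}
For the rest of this section, $d$ is uniform, $|\Sset|\ge2$, $\gamma\ge1/2$ and $1\le h\le1/(1-\gamma)$. Each example is specified on the states $1,2$. Any further state has the same rewards and next-state laws as state $1$.

In the MDP $\mathcal M_h$, all actions are identical. The states $1$ and $2$ are exchanged with probability $1/(2h)$, and their rewards are $-1/2$ and $-1$. Then
\[
\kappa=\nu=0,\qquad H=V_{Q^\star}(1)-V_{Q^\star}(2)=\frac{1/2}{1-\gamma+\gamma/h}\in[h/4,\,h/2].
\]
So $\sigma^2$ is of order $h$, and $K\le16$ in \Cref{prop:gain}. The next theorem matches the radius in~\eqref{eq:main} up to a factor of order $\sqrt{\log n}$. It does not require small gains.

\begin{theorem}\label{thm:floor}
On $\mathcal M_h$, for all $\alpha,\beta\in(0,1]$ and all $Q_0$,
\[
\varepsilon_\infty:=\limsup_{k\to\infty}\E\norm{Q_k-Q^\star}\gtrsim\min\Bigl\{h,\ \sqrt{\frac{h\alpha}{1-\gamma}}+\frac{\sqrt{h\beta}}{1-\gamma}\Bigr\}.
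\]
\end{theorem}
\begin{proof}
Let $x_k=Q_k-Q^\star$. We may assume $\varepsilon_\infty<h/32$. For large $t$, the event $\{\norm{x_t}\le h/16\}$ has probability at least $1/2$. On it, $V_{Q_t}(1)-V_{Q_t}(2)\ge h/8$. Given $(s_t,a_t)$, the two possible values of $\delta_t$ then differ by at least $h/16$, and each has probability at least $1/(2h)$. One of them is at distance at least $h/32$ from any given number. Hence, if a row $\ell$ has at least $j$ entries equal to one, then on this event
\begin{equation}\label{eq:jump}
\Prob\bigl(|\ell w_t|\ge h/32\mid\Fil_t\bigr)\ge\frac j{2hn}.
\end{equation}

Here $\Delta=0$ and $U_\mu=0$, so $z_{k+1}=(1-\beta/n)z_k+\beta\Pi_\perp w_k$ and $\E z_k\to0$. Apply \Cref{lem:anti} and~\eqref{eq:jump} with $\ell=(e_{(s,1)}-e_{(s,2)})^\top$. This gives
\[
\liminf_k\E|z_k(s,1)-z_k(s,2)|\gtrsim\min\{1,\sqrt{h\beta}\}.
\]
Put $y_k(s):=\max_az_k(s,a)\ge0$. Since $2\max\{u,u'\}=u+u'+|u-u'|$, the same lower bound holds for $\liminf_k\E y_k(s)$, up to a factor two.

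Because $\Pi_\perp Q^\star=0$, the selector~\eqref{eq:selector} satisfies $\Gamma^{\mu_k}z_k=y_k$. Let a hat denote the average over the states $1,2$, which is invariant under $P_b$. With $\vartheta:=\alpha(1-\gamma)/|\Sset|$, equation~\eqref{eq:v} gives
\begin{equation}\label{eq:average}
\hat v_k=(1-\vartheta)^k\hat v_0+\frac{\gamma\vartheta}{1-\gamma}\sum_{t<k}(1-\vartheta)^{k-1-t}\hat y_t+Y_k,\qquad
Y_k:=\frac\alpha2\sum_{t<k}(1-\vartheta)^{k-1-t}\ell w_t,
\end{equation}
where $\ell$ is now the indicator row of $\{1,2\}\times\Aset$. Taking expectations shows that
\[
\varepsilon_\infty\gtrsim\frac{\min\{1,\sqrt{h\beta}\}}{1-\gamma}.
\]
The middle term of~\eqref{eq:average} is nonnegative, and $\E\max\{Y_k,0\}=\E|Y_k|/2$. A second application of \Cref{lem:anti} therefore gives
\[
\varepsilon_\infty\ge\tfrac12\liminf_k\E|Y_k|\gtrsim\min\Bigl\{\frac1{1-\gamma},\sqrt{\frac{h\alpha}{1-\gamma}}\Bigr\}.
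\]
Combine the two bounds using $h\le1/(1-\gamma)$.
\end{proof}

\subsection{Sample complexity}
Let $\mathcal C(\kappa_0,h)$ be the class of MDPs with $\kappa\le\kappa_0$ and $\sigma^2\le7h$. For $h=1/(1-\gamma)$, it contains every MDP with $\nu\le\kappa_0(1-\gamma)$, by~\eqref{eq:influence}.

Given $\varepsilon$ and $\lambda>0$, let $\mathsf N_\lambda$ be the least $k_0$ for which some gains $\alpha,\beta\in(0,1]$ with $(1-\gamma)\alpha/\beta=\lambda$ achieve
\[
\E\norm{Q_k-Q^\star}\le\varepsilon\qquad\text{for all }k\ge k_0
\]
on every MDP in $\mathcal C(\kappa_0,h)$ and from every $Q_0$ with $\norm{Q_0}\le1/(1-\gamma)$. Put
\[
\mathsf N^\star:=\frac{nh}{(1-\gamma)^2\varepsilon^2},\qquad\Phi(\lambda):=\max\Bigl\{1,\lambda,\frac1{m\lambda}\Bigr\}.
\]

\begin{theorem}\label{thm:complexity}
There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.
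\begin{enumerate}
\item[(i)] If $0\le\kappa_0<1$, then for every $\lambda>0$,
\[
\Phi(\lambda)\mathsf N^\star\lesssim\mathsf N_\lambda\lesssim\frac{\Phi(\lambda)\mathsf N^\star\log n}{(1-\kappa_0)^3}\,\log\frac1{(1-\kappa_0)(1-\gamma)\varepsilon}.
\]
\item[(ii)] If $\kappa_0\ge1/2$, every estimator of $Q^\star$ with expected error at most $\varepsilon$ throughout $\mathcal C(\kappa_0,h)$ needs $k\gtrsim\mathsf N^\star$ samples.
\item[(iii)] If $\kappa_0\ge1$ and $\varepsilon\le\varepsilon_0(1-\gamma)/\sqrt{\log n}$, then $\mathsf N_\lambda\gtrsim\mathsf N^\star/(1-\gamma)$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $q=\max\{2,\log n\}$. We will use
\begin{equation}\label{eq:ratio}
\frac\alpha{1-\gamma}=\frac{\lambda\beta}{(1-\gamma)^2},\qquad
\theta_0=\frac\beta n\min\{1,m\lambda\},\qquad
\Phi(\lambda)\le\frac{1+\lambda}{\min\{1,m\lambda\}}\le2\Phi(\lambda).
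\end{equation}

\emph{(i), upper bound.} \Cref{prop:gain} gives $K\le16/(1-\kappa_0)$ and $\theta\ge(1-\kappa_0)\theta_0/4$. Choose
\[
\beta=\frac{c\,(1-\kappa_0)^2(1-\gamma)^2\varepsilon^2}{qh(1+\lambda)}
\]
with a small absolute constant $c$. Then $\alpha,\beta\le1$ and $\eta_q\le c_0$, and the last term of~\eqref{eq:main} contributes at most $\varepsilon/2$. The transient is $\lesssim\mathrm e^{-\theta k}/((1-\kappa_0)(1-\gamma)^2)$. The bound follows from~\eqref{eq:ratio}.

\emph{(i), lower bound.} If a pair of gains achieves accuracy $\varepsilon\le\varepsilon_0$, then \Cref{thm:floor} forces
\begin{equation}\label{eq:necessary}
\beta(1+\lambda)\lesssim(1-\gamma)^2\varepsilon^2/h.
\end{equation}
Start from $Q_0=0$. On $\mathcal M_h$ we have $\hat v_0\ge1$, so~\eqref{eq:average} gives $\E\norm{x_k}\ge(1-\vartheta)^k$. Now replace the reward by $\one\{a=1\}$. The new MDP has $\kappa=H=0$, and
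\[
\E[z_k(1,2)-z_k(1,1)]=(1-\beta/n)^k.
\]
On one of these two MDPs the expected error is thus at least $(1-\theta_0)^k/2$. This is at least $1/4$ for $k\le1/(2\theta_0)$. Conclude with~\eqref{eq:ratio} and~\eqref{eq:necessary}.

\emph{(ii).} Put $\pi:=1/(2h)$ and $\iota:=400(1-\gamma)\varepsilon\le1/4$. Change $P(1\mid2,1)$ in $\mathcal M_h$ from $\pi$ to $\pi(1+\iota)$. The rows of $\Delta$ become multiples of $(e_1-e_2)^\top$, of norm at most $2\pi\iota$. This row is a left eigenvector of $P_b$ with eigenvalue $1-2\pi-\pi\iota/m$, whose modulus is at most $1-\pi$. Hence $\kappa\le2\iota\le1/2$. Action $1$ is optimal, $\nu\le\iota/h$, and the new span is
\[
H'=\frac{1/2}{1-\gamma+\gamma\pi(2+\iota)}\in[h/5,\,h/2].
\]
Both MDPs therefore belong to the class.

Adding the Bellman equations at the states $1,2$ shows that their average optimal value increases by $\gamma\pi\iota H'/(2(1-\gamma))\ge10\varepsilon$. By Markov's inequality, the estimator gives a test between the two MDPs with both error probabilities at most $1/5$. The two sample laws are thus at total variation distance at least $3/5$. Their Kullback--Leibler divergence is at most
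\[
\frac kn\cdot\frac{(\pi\iota)^2}{\pi(1-\pi)}\le\frac{k\iota^2}{nh}.
\]
Pinsker's inequality gives $k\gtrsim nh/\iota^2$, as required.

\emph{(iii).} The restriction~\eqref{eq:necessary} still applies. Consider the MDP in which action $1$ keeps the state, action $2$ exchanges the two states, and every other action chooses between them uniformly. Action $1$ has reward $0$ and all others have reward $-1$. Then $V_{Q^\star}=0$, $\sigma=1$ and $\kappa=\gamma$.

Set $x_0(s,1)=-x_0(s,2)$ equal to $-1/2$ for $s=2$ and to $1/2$ otherwise, with all other entries zero. For $u\in[0,1]$, action $1$ is greedy for $Q^\star+ux_0$, and $F(Q^\star+ux_0)=Q^\star+\gamma ux_0$. The table $Q_0=Q^\star+x_0$ has norm at most $3/2$. Since $x_0\in\Asub$,
\[
\bar Q_k-Q^\star=\bigl(1-\beta(1-\gamma)/n\bigr)^kx_0.
\]
\Cref{prop:gain} gives $K\le16/(1-\gamma)$, so~\eqref{eq:necessary} implies $\eta_q\lesssim\sqrt q\,\varepsilon/(1-\gamma)\lesssim\varepsilon_0$. Also $\psi_k\le3/2$. For small $\varepsilon_0$, \eqref{eq:track} therefore gives $\E\norm{Q_k-\bar Q_k}\le1/8$. The expected error is then at least $1/8$ for all $k\le n/(2\beta(1-\gamma))$. Apply~\eqref{eq:necessary} once more.
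\end{proof}

\begin{example}
Take $\kappa_0=1/2$ and $h=1/(1-\gamma)$. Up to logarithmic factors, \Cref{thm:complexity} gives the following values of $\varepsilon^2\mathsf N_\lambda$, each with a matching lower bound.
\[
\begin{array}{ll}
\text{Q-learning, }\alpha=\beta/m:&|\Sset||\Aset|(1-\gamma)^{-4},\\[2pt]
\text{equal gains, }\alpha=\beta:&|\Sset||\Aset|(1-\gamma)^{-3}+|\Sset|(1-\gamma)^{-4},\\[2pt]
\beta/m\le(1-\gamma)\alpha\le\beta:&|\Sset||\Aset|(1-\gamma)^{-3}\quad\text{(minimax)}.
\end{array}
\]
\end{example}

\subsection{One change of gains}
When actions have a large influence, mixing can take the place of the stability assumption. Define
\[
\tau:=\sum_{j\ge0}\gamma^j\sup_{\mu_1,\ldots,\mu_j}\dob(P\Gamma^{\mu_1}\cdots P\Gamma^{\mu_j})\in\Bigl[1,\frac1{1-\gamma}\Bigr].
\]
If any two rows of $P$ share probability mass at least $\iota$, then $\tau\le1/\iota$.

\begin{proposition}\label{prop:switch}
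Consider any MDP and any $\varepsilon\in(0,1]$. From $Q_0=0$, run~\eqref{eq:alg} for $k_1$ steps with gains $(\beta/m,\beta)$, and then for $k_2$ steps with gains $(\alpha,0)$. There are choices depending only on $|\Sset|,m,\gamma,\tau,\varepsilon$ such that
\[
\E\norm{Q_{k_1+k_2}-Q^\star}\le\varepsilon,\qquad
k_1+k_2\lesssim\frac{n\tau^5\log n}{(1-\gamma)^2\varepsilon^2}\log\frac1{(1-\gamma)\varepsilon}.
\]
\end{proposition}
\begin{proof}
Take $q=\max\{2,\log n\}$ and $x_t=Q_t-Q^\star$. Expanding $Q^\star$ along an optimal policy gives $\spn(Q^\star)\le2\tau$. We have
\[
|\delta_t|\le X_t:=1+(1-\gamma)\norm{Q_t}+\spn(Q_t).
\]
Thus \Cref{lem:filter} applies with $\omega=B=1$ and $f=\one$. In both stages we maintain $\qn{X_t}\le8\tau$ by induction. Below, $c$ is a small absolute constant.

The first stage is Q-learning, so $\norm{Q_t}\le1/(1-\gamma)$ and $A_\mu=(1-\beta/n)I+(\beta/n)\gamma P\Gamma^\mu$. Let $\varrho_t$ be the supremum of $\dob$ over products of $t$ modes. The binomial expansion in the proof of \Cref{lem:sums}(b) gives $\sum_t\varrho_t\le n\tau/\beta$. The sequence $\varrho_t$ is nonincreasing and submultiplicative, so it at least halves every $\lceil2n\tau/\beta\rceil$ steps.

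Let $y_0=0$ and $y_{t+1}=(1-\beta/n)y_t+\beta w_t$. \Cref{lem:filter} gives $\qn{y_t}\lesssim\tau\sqrt{q\beta}$. Moreover,
\[
x_{t+1}-y_{t+1}=A_{\mu_t}(x_t-y_t)+(\beta/n)\gamma P\Gamma^{\mu_t}y_t.
\]
Hence $\qn{\spn(x_t)}\le2\tau\varrho_t+C\tau^2\sqrt{q\beta}$ with an absolute $C$. For $\beta=c(1-\gamma)^2\varepsilon^2/(q\tau^4)$, the last term is at most $(1-\gamma)\varepsilon/8$. This closes the induction. A value $k_1$ of the stated order gives $\qn{\spn(x_{k_1})}\le(1-\gamma)\varepsilon/4$.

Restart the clock at $k_1$. The advantage error $z$ is now frozen. Both $\norm z$ and $\spn(v_0)$ are at most $\spn(x_0)$, and $\norm{v_0}\le2/(1-\gamma)$. By~\eqref{eq:v}, $x_t=JM^tv_0+u_t$, where
\[
\qn{u_t}\le\frac{\qn z}{1-\gamma}+\Bigl\lVert\sum_{j<t}\alpha M^jJ^\top w_{t-1-j}\Bigr\rVert_{L^q}
\le\frac\varepsilon4+C\tau\sqrt{\frac{q\alpha}{1-\gamma}}.
\]
For $\alpha=c(1-\gamma)\varepsilon^2/(q\tau^2)$, this is at most $\varepsilon/2$. Since $\dob(M)\le1$, we have $X_t\le4+2\tau+\spn(v_0)+3\norm{u_t}$, which closes the induction again. Finally, $\norm{M^{k_2}v_0}\le\varepsilon/2$ once
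\[
k_2\ge\frac{|\Sset|}{\alpha(1-\gamma)}\log\frac4{(1-\gamma)\varepsilon}.\qedhere
\]
\end{proof}

For $h=1$, the MDPs used in parts (i) and (ii) of \Cref{thm:complexity} have $\tau\le2$. For any fixed bound $\tau\le\tau_0$ with $\tau_0\ge2$, \Cref{prop:switch} is therefore minimax optimal up to logarithms. On the same class, constant step-size Q-learning needs order $n(1-\gamma)^{-3}\varepsilon^{-2}$ samples. We do not claim that the power of $\tau$ is optimal.

\appendix
\section*{Appendix}
\section{Auxiliary weighted sums}

\begin{lemma}\label{lem:sums}
Let $\theta\in(0,\theta_0/2]$ and $\omega=1-\theta$.
\begin{enumerate}
\item[(a)] If $0\le c_{t+1}\le(1-\theta_0)c_t$ for all $t$, then $\sum_t\omega^{-t-1}c_t\le(1-\theta/\theta_0)^{-1}\sum_tc_t$.
\item[(b)] For every matrix $B$ with $|\Sset|$ columns, $\alpha p_{\max}\sum_t\norm{BM^t}\le\sum_j\norm{BT^j}$. Part (a) applies to $c_t=\norm{BM^t}$.
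\item[(c)] For every row $\ell$ and every vector $W\ge0$,
\[
\sum_t\omega^{-t-1}|\ell M^t|\,\alpha D_p(I-\gamma P_b)W\le2\norm\ell\,\norm W.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For any sequence $y_t=O((1-\theta_0)^t)$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t\ge0}\omega^{-t-1}(y_t-y_{t+1})=y_0+\theta\sum_{t\ge0}\omega^{-t-1}y_t.
\end{equation}
For (a), use $y_t=\sum_{i\ge t}c_i\le c_t/\theta_0$ and rearrange.

For (b), write $M=(1-u)I+uT$ with $u=\alpha p_{\max}$. Expand $M^t$ and use $u\sum_{t\ge j}\binom tju^j(1-u)^{t-j}=1$. The last assertion follows from $\norm M\le1-\theta_0$.

For (c), put $y_t=|\ell M^t|W\le(1-\theta_0)^t\norm\ell\norm W$. We have $\alpha D_p(I-\gamma P_b)=I-M$ and $|\ell M^t|M\ge|\ell M^{t+1}|$. The sum is therefore at most the left side of~\eqref{eq:abel}. The right side is at most $(1+\theta/(\theta_0-\theta))\norm\ell\norm W$.
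\end{proof}

\section{Stochastic bounds}
The variance of the temporal-difference error can be of order $H^2$ at a single state. The next lemma shows that its effective size under the filters above is only $\sigma^2$.

\begin{lemma}\label{lem:variance}
There is a function $f$ on $\Sset$ with $1\le f(s)\le5+H^2/\sigma^2\le7/(1-\gamma)$ such that
\[
\operatorname{Var}_{s'\sim P(\cdot\mid s,a)}\bigl(r(s,a,s')+\gamma V_{Q^\star}(s')\bigr)\le2\sigma^2f(s)\qquad\text{for all }s,a.
\]
Moreover, $\tilde f:=f+\gamma P_bf$ satisfies
\begin{equation}\label{eq:weighted}
\sum_t\omega^{-t-1}M^t\alpha D_p\tilde f\le\frac{28}{1-\gamma}\one,\qquad
\sum_t\omega^{-t-1}|\Delta M^t|\,\alpha D_p\tilde f\le(20\kappa+24)\one.
\end{equation}
\end{lemma}
\begin{proof}
Let $u:=V_{Q^\star}-(\min_sV_{Q^\star}(s))\one$, whose entries lie in $[0,H]$. With squares taken entrywise, define
\[
W:=(H^2\one-u^2)/\sigma^2,\qquad f:=5\cdot\one+(I-\gamma P_b)W.
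\]
The Bellman equation at an optimal action gives $u\le(2+\nu H)\one+\gamma P_bu$. Put $\mathcal E(s):=\sum_{s'}P_b(s,s')(u(s')-u(s))^2$. Expanding the square yields
\[
\gamma\mathcal E\le\gamma P_bu^2-u^2+(4H+2\nu H^2)\one\le\sigma^2(I-\gamma P_b)W+(4H+2\nu H^2)\one.
\]
The variance at $(s,a)$ is at most the second moment of $r+\gamma(u(s')-u(s))$. It is therefore at most
\[
2+2\nu H^2+2\gamma\mathcal E(s)\le2\sigma^2(f(s)-1).
\]
This proves the variance bound and also $f\ge\one$. The upper bounds on $f$ follow from $W\ge0$ and $\norm W\le H^2/\sigma^2\le H$.

Next, $\tilde f\le10\cdot\one+(I-\gamma P_b)\tilde W$, where $\tilde W:=W+\gamma P_bW\ge0$. We have $\norm{\tilde W}\le4/(1-\gamma)$ and $\nu\norm{\tilde W}\le2$. The first inequality in~\eqref{eq:weighted} is \Cref{lem:sums}(c) for the vector $\tilde W+10\cdot\one/(1-\gamma)$. In the second, the constant part contributes at most $20\kappa$, by parts (a) and (b). By part (c), the remainder contributes at most $2\norm\Delta\norm{\tilde W}\le24$.
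\end{proof}

\begin{lemma}\label{lem:filter}
Let $\omega\in(0,1]$, $B\ge1$, and let $f$ be any positive function on $\Sset$. Suppose that, for $t<k$, there are $\Fil_t$-measurable variables $X_t\ge0$ with $\qn{X_t}\le\omega^{t-k}\psi$ and
\begin{equation}\label{eq:moment}
\E\bigl[|\delta_t|^{q'}\mid\Fil_t,s_t,a_t\bigr]\le B^{q'-2}f(s_t)X_t^{q'},\qquad q'\in\{2,q\}.
\end{equation}
For deterministic rows $\ell_j\in\R^{1\times n}$, define the peak and the mass by
\[
\mathsf p:=\sup_{j,s,a}\omega^{-j-1}|\ell_j(s,a)|,\qquad
\mathsf g:=\sum_{j,s,a}\omega^{-j-1}|\ell_j(s,a)|\,d(s,a)f(s).
\]
Then $\qn{\sum_{j<k}\ell_jw_{k-1-j}}\lesssim(\sqrt{q\mathsf p\mathsf g}+qB\mathsf p)\,\psi$.
\end{lemma}
\begin{proof}
Put $t=k-1-j$ and $\xi_t=\ell_jw_t$. This is $\ell_j(s_t,a_t)\delta_t$ minus its conditional mean, so
\[
\E[|\xi_t|^{q'}\mid\Fil_t]\le2^{q'}B^{q'-2}X_t^{q'}\sum_{s,a}d(s,a)f(s)|\ell_j(s,a)|^{q'}.
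\]
Since $\qn{X_t}\le\omega^{-j-1}\psi$, Minkowski's inequality and summation give
\[
\Bigl\lVert\sum_t\E[\xi_t^2\mid\Fil_t]\Bigr\rVert_{L^{q/2}}\le4\mathsf p\mathsf g\psi^2,\qquad
\sum_t\E|\xi_t|^q\le(2\psi)^q(B\mathsf p)^{q-2}\mathsf p\mathsf g.
\]
Insert these bounds in~\eqref{eq:pinelis}, and use
\[
q(B\mathsf p)^{1-2/q}(\mathsf p\mathsf g)^{1/q}=q^{1/q}(qB\mathsf p)^{1-2/q}\bigl(\sqrt{q\mathsf p\mathsf g}\bigr)^{2/q}\le2\bigl(qB\mathsf p+\sqrt{q\mathsf p\mathsf g}\bigr).\qedhere
\]
\end{proof}

The last lemma needs no upper bound on the increments. This is why \Cref{thm:floor} also covers large gains.

\begin{lemma}\label{lem:anti}
Let $(\xi_t)$ be integrable martingale differences, and let $u>0$, $\pi\in(0,1]$ and $\vartheta\in(0,1/2]$. Put $\pi_t:=\Prob(|\xi_t|\ge u\mid\Fil_t)$. If $\Prob(\pi_t\ge\pi)\ge1/2$ for all large $t$, then
\[
\liminf_k\E\Bigl|\sum_{t<k}(1-\vartheta)^{k-1-t}\xi_t\Bigr|\gtrsim u\min\Bigl\{\frac\pi\vartheta,\sqrt{\frac\pi\vartheta}\Bigr\}.
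\]
\end{lemma}
\begin{proof}
The last $j:=\lceil1/\vartheta\rceil$ weights in the sum are at least $1/4$. Define $I_t:=(\pi/\pi_t)\one\{|\xi_t|\ge u\}$ on $\{\pi_t\ge\pi\}$ and $I_t:=0$ elsewhere. Then $0\le I_t\le1$ and $\E[I_t\mid\Fil_t]=\pi\one\{\pi_t\ge\pi\}$. For large $k$, the sum $\Sigma:=\sum_{t=k-j}^{k-1}I_t$ satisfies
\[
\E\Sigma\ge j\pi/2,\qquad\E\Sigma^2\le j\pi+(j\pi)^2.
\]
The Paley--Zygmund inequality gives $\Prob(\Sigma\ge j\pi/4)\ge j\pi/(16(1+j\pi))$. On that event, at least $\max\{1,j\pi/4\}$ of the weighted increments have modulus at least $u/4$. By~\eqref{eq:burkholder}, the expectation in the statement is
\[
\gtrsim u\sqrt{\max\{1,j\pi\}}\,\min\{1,j\pi\}=u\min\{j\pi,\sqrt{j\pi}\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{19}
\bibitem{watkins} C. J. C. H. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem{wang} Z. Wang, T. Schaul, M. Hessel, H. van Hasselt, M. Lanctot, and N. de Freitas. Dueling network architectures for deep reinforcement learning. In \emph{ICML}, 2016.

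\bibitem{daley} B. Daley, P. Nagarajan, M. White, and M. C. Machado. An analysis of action-value temporal-difference methods that learn state values. \emph{Reinforcement Learning Journal}, 6:2619--2636, 2025.

\bibitem{lee} D. Lee. Spectral analysis of dueling Q-learning. arXiv:2607.08340, 2026.

\bibitem{tang} Y. Tang, R. Munos, M. Rowland, and M. Valko. VA-learning as a more efficient alternative to Q-learning. In \emph{ICML}, 2023.

\bibitem{saha} K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen, and A. Mustafin. V-SHARE: Provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448, 2026.

\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem{wainwright} M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

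\bibitem{li} G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024. arXiv:2102.06548.

\bibitem{devraj} A. M. Devraj and S. P. Meyn. Q-learning with uniformly bounded variance: Large discounting is not a barrier to fast learning. arXiv:2002.10301, 2020.

\bibitem{chen} Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. \emph{Operations Research}, 72(4):1352--1367, 2024.

\bibitem{zhang} Y. Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

\bibitem{zhangxie} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

\bibitem{konda} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Annals of Applied Probability}, 14(2):796--819, 2004.

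\bibitem{leeswitch} D. Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569, 2026.

\bibitem{zurek} M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

\bibitem{jiang} N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. In \emph{IJCAI}, 2016.

\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1(1):19--42, 1973.
\end{thebibliography}
\end{document}
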